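# HOW MANY FEATURES DOES THE PEAK CROSS-CORRELATION NEED? A SHARP THRESHOLD AT ERROR 1/√27

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Random convolutional features approximate the cross-correlation kernel with a number of components that does not depend on the signal length. That kernel is a substitute for the peak cross-correlation, and we determine how far a length-free guarantee extends to the peak itself. Take $L$ unit-energy signals of unrestricted length, and ask for additive error $\varepsilon$ on all but a fixed fraction $\eta\in(0,1/4)$ of the pairs. Features may depend on the data and may be compared by an indefinite bilinear form. If $\varepsilon>1/\sqrt{27}$, a number of features depending only on $\varepsilon$ and $\eta$ suffices. If $\varepsilon\le 1/\sqrt{27}$, the worst case needs $\Theta(L)$ features. The same threshold holds for the number of bits per signal under an arbitrary decoder. The lower bound rests on an exact construction: for every finite metric $d$, the matrix with entries $e^{-d(i,j)}$ is a matrix of peak cross-correlations.

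***Index Terms—*** Peak Cross-Correlation, Random Convolutional Features, Lower Bounds.

## 1. INTRODUCTION

Time signals that are not synchronized are naturally compared at their best alignment. For $\mathbf f,\mathbf g\in\mathbb R^N$, let $(\mathbf f\star\mathbf g)_s=\sum_k f_kg_{k+s}$, with indices modulo $N$. The *peak cross-correlation* is

$$P(\mathbf f,\mathbf g)=\max_s\,(\mathbf f\star\mathbf g)_s. \tag{1}$$

Since $P$ is not positive semidefinite [2], kernel machines replace it by

$$\mathcal K(\mathbf f,\mathbf g)=\frac1N\sum_s\exp\big(\gamma(\mathbf f\star\mathbf g)_s\big). \tag{2}$$

Jiménez and Raj [1] showed that $O(e^{2\gamma}\varepsilon^{-2}\log L)$ random convolutional features approximate $\mathcal K$ within $\varepsilon$ on $L$ unit-energy signals, whatever their length. The peak is the limit of $\gamma^{-1}\ln\mathcal K$ as $\gamma\to\infty$, where this bound diverges. We ask what any length-free representation can achieve for the peak.

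Earlier work studies $P$ under the name *max filter* [3], and through the aligned distance $\sqrt{2-2P}$. Das and Rosendal [4], building on Khot and Naor [5], proved that this distance has no bi-Lipschitz embedding into Hilbert space when the length is unrestricted. That result does not exclude a small additive error, an indefinite bilinear form, or a nonlinear decoder. The sketches for cyclic signals in [6] [7] have sizes that grow with the length. The closest precedent for our construction is due to Andoni, Naor and Neiman [8], who embed the square root of every finite metric almost isometrically into a Wasserstein space.

We show that the answer changes abruptly at

$$\varepsilon_*=1/\sqrt{27}\approx0.19245 .$$

Suppose that 99% of the pairs must be accurate. For any error above $\varepsilon_*$, a bounded number of data-dependent features suffices. At $\varepsilon_*$ and below, there are long signals for which no method improves on storing the whole similarity matrix by more than a constant factor. Both bounds come from the identity $\max_{0\le x\le1}(x-x^3)=2\varepsilon_*$. If every pair must be accurate, the same constant separates linear from sublinear size. To our knowledge, the threshold and the exact realization of all finite metrics are new.

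Several ingredients are borrowed. Landmarks and high-girth examples are standard for distance oracles [9], and alignment to a reference is used in optimal transport [10]. Sign projections come from [11]. Quotients of the cube by a code appear in [5], and covers built from the cycle space of a graph in [12]. The coding of several time axes into one is used in [4]. Our counting argument follows [13] [14], and our use of algebraic geometry codes follows [15].

Section 2 gives the feature scheme and states the theorems. Section 3 describes the hard data sets, and Section 4 lists open questions. The proofs are in the appendix.

## 2. METHODS

We first describe a scheme that works at every error above $\varepsilon_*$. We then state its guarantee and the matching lower bounds.

**Notation:** All data signals are real and have unit $\ell_2$-norm. The shift operator is $(T^s\mathbf g)_k=g_{k+s}$. We write $\sigma(\mathbf f,\mathbf g)$ for the least $s\ge0$ attaining (1), and $P_{ij}=P(\mathbf f_i,\mathbf f_j)$. Implied constants may depend on $\varepsilon$ and $\eta$.

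A matrix $Z$ is *$(\varepsilon,\eta)$-accurate* for $\mathbf f_1,\dots,\mathbf f_L$ if $|Z_{ij}-P_{ij}|\le\varepsilon$ for all but at most $\eta L^2$ ordered pairs. We measure the size of a representation in two ways, both in the worst case over $L$ signals of any common length.

- $M(L,\varepsilon,\eta)$ is the least $M\ge1$ such that there is always an accurate matrix $Z_{ij}=\langle\mathbf a_i,\mathbf b_j\rangle$ with $\mathbf a_i,\mathbf b_j\in\mathbb R^M$.
- $B(L,\varepsilon,\eta)$ is the least $B\ge1$ such that there is always an accurate matrix $Z_{ij}=D(z_i,z_j)$ with labels $z_i\in\{0,1\}^B$. The decoder $D$ depends only on $L,\varepsilon,\eta$.

The vectors and labels may depend on the entire data set.

### 2.1. Landmark-Aligned Convolutional Features

The features of [1] pool a random convolution over all positions. We instead read it at a few positions, which are selected by aligning the signal with landmarks.

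**Definition.** Let $\mathcal D$ be a distribution on signals of length $N$. Independently draw landmarks $\mathbf u_1,\dots,\mathbf u_n,\mathbf v_1,\dots,\mathbf v_n$ from $\mathcal D$, and standard Gaussian filters $\mathbf w_1,\dots,\mathbf w_p\in\mathbb R^N$. The *landmark-aligned features* of $\mathbf f$ are the $(n+n^2)p$ bits returned by Algorithm 1.

> **Data:** Signal $\mathbf f$, landmarks, filters
> **Result:** Strings $\alpha_k(\mathbf f),\beta_{kl}(\mathbf f)\in\{\pm1\}^p$ for $1\le k,l\le n$
> Compute all $s_k=-\sigma(\mathbf f,\mathbf u_k)$ and $s_{kl}=\sigma(\mathbf v_l,\mathbf f)-\sigma(\mathbf v_l,\mathbf u_k)$;
> **for** $j=1,\dots,p$ **do**
> &emsp;Compute $\mathbf y=\mathbf w_j\star\mathbf f$;
> &emsp;Set $\alpha_k(\mathbf f)_j=\operatorname{sgn}y_{s_k}$ and $\beta_{kl}(\mathbf f)_j=\operatorname{sgn}y_{s_{kl}}$ for all $k,l$;
> **end**

**Algorithm 1:** Landmark-aligned features

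Once the shifts between landmarks are known, each signal costs $2n+p$ cross-correlations. Fix an integer $t\ge2$ and put $\varepsilon_t=\varepsilon_*t^2/(t-1)^2$. Let $H_{kl}$ be the fraction of positions where $\alpha_k(\mathbf f)$ and $\beta_{kl}(\mathbf g)$ differ. Our estimate is

$$\widehat P(\mathbf f,\mathbf g)=\varepsilon_t+\max_{k,l}\cos(\pi H_{kl}). \tag{3}$$

### 2.2. Theoretical Results

The first result bounds the error of (3). The second supplies the examples for the lower bounds.

**Theorem 1.** Let $\xi>0$ and $p\ge\frac{\pi^2}{2\xi^2}\ln(2n^3)$. For every $N$ and $\mathcal D$, if $\mathbf f,\mathbf g$ are two further independent draws from $\mathcal D$, then

$$\mathbb P\Big(\big|\widehat P(\mathbf f,\mathbf g)-P(\mathbf f,\mathbf g)\big|>\varepsilon_t+\xi\Big)\le(t+2)\,n^{-1/t}.$$

**Theorem 2.** For every metric $d$ on $\{1,\dots,L\}$ there is $\kappa_0>1$ with the following property. For every $\kappa\in[1,\kappa_0]$ and every sufficiently large $N$, there are signals $\mathbf f_1,\dots,\mathbf f_L\in\mathbb R^N$ with

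$$P_{ij}=\kappa\,e^{-d(i,j)}\qquad(i\ne j).$$

*Proofs. (see appendix)*

Together they give the main result.

**Theorem 3.** Fix $\varepsilon>0$ and $0<\eta<1/4$. As $L\to\infty$, both $M(L,\varepsilon,\eta)$ and $B(L,\varepsilon,\eta)$ are

$$\Theta(L)\quad\text{if }\varepsilon\le1/\sqrt{27},\qquad\qquad O(1)\quad\text{if }\varepsilon>1/\sqrt{27}.$$

The first case also holds for $\eta=0$.

*Proof. (see appendix)*

Three further results complete the picture. The first treats accuracy on every pair above the threshold.

**Theorem 4.** Fix $\varepsilon_*<\varepsilon<1/2$. There is $b>0$ such that, for all large $L$,

$$L^b\le B(L,\varepsilon,0)\le L^{1-b},\qquad L^b\le M(L,\varepsilon,0)\le L/(\log L)^b .$$

The features of [1] are data-independent and are compared by an ordinary inner product. In the following sense, either restriction moves the threshold to $1/2$.

**Theorem 5.** Fix $0<\varepsilon<1/2$.

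(i) Some finite set of signals has no positive semidefinite $(\varepsilon,0)$-accurate matrix.

(ii) For every $M$ and $\beta>0$ there is a length $N$ at which no random maps $\psi,\psi':\mathbb R^N\to\mathbb R^M$ satisfy
$$\mathbb P\big(|\langle\psi(\mathbf f),\psi'(\mathbf g)\rangle-P(\mathbf f,\mathbf g)|\le\varepsilon\big)\ge\tfrac12+\beta\quad\text{for all signals }\mathbf f,\mathbf g.$$

In contrast, error $1/2$ is attained on all pairs by the inner product of two deterministic features.

Finally, strictly below the threshold, the all-pairs lower bound already holds at quasi-polynomial length.

**Theorem 6.** Fix $0<\varepsilon<\varepsilon_*$. For every $L=2^{k+1}$ with $k\ge2$, there are $L$ signals of length $L^{O(\log\log L)}$ for which every $(\varepsilon,0)$-accurate matrix has rank at least $(\varepsilon_*-\varepsilon)^2L/8-1$.

*Proofs. (see appendix)*

## 3. EXAMPLES

Our claims concern the worst case, so we give explicit data sets in place of experiments.

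### 3.1. Data Sets from Graphs

Let $0<c<1$, and let $E$ be a graph on $\{1,\dots,L\}$ with no cycle of length at most $k$. For $S\subseteq E$, let $\operatorname{dist}_S$ be the path distance in $S$, and consider the metric $\ln(1/c)\cdot\min(k,\operatorname{dist}_S)$. The endpoints of an edge of $E\setminus S$ are at distance at least $k$ in $S$.

There are finitely many sets $S$, so Theorem 2 applies to all of them with a common $\kappa>1$ and a common $N$. It gives one data set for each $S$, with

$$P_{ij}=\kappa c\ \text{ on }S,\qquad P_{ij}=\kappa c^k\ \text{ on }E\setminus S. \tag{4}$$

Put $\theta=\kappa(c+c^k)/2$. On an edge of $E$, any estimate with error at most $(c-c^k)/2$ exceeds $\theta$ exactly when the edge belongs to $S$.

### 3.2. Dense and Sparse Families

For the *dense family*, take the balanced complete bipartite graph, $k=3$ and $c=1/\sqrt3$. Then $|E|=\lfloor L^2/4\rfloor$ and $(c-c^3)/2=\varepsilon_*$. The proof of Theorem 2, with $R=3$ and $K=6$, gives length $2^{O(L^2)}$.

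For the *sparse family*, given $\varepsilon<1/2$, choose $c$ and $k$ with $c-c^k\ge2\varepsilon$. Include each edge independently with probability $L^{1/k-1}$. The expected number of cycles of length at most $k$ is at most $kL$. Deleting one edge from each such cycle leaves, for some outcome, $|E|=\Omega(L^{1+1/k})$.

**Table 1.** Worst-case size per signal, for unit energy and unrestricted length.

| Error | $M$ and $B$, $0<\eta<1/4$ | $M$, all pairs | $B$, all pairs |
|---|---|---|---|
| $0<\varepsilon\le\varepsilon_*$ | $\Theta(L)$ | $\Theta(L)$ | $\Theta(L)$ |
| $\varepsilon_*<\varepsilon<1/2$ | $O(1)$ | $L^b$ to $L/(\log L)^b$ | $L^b$ to $L^{1-b}$ |
| $\varepsilon>1/2$ | $O(1)$ | at most 2 | $O(1)$ |

## 4. CONCLUSIONS

A length-free guarantee like that of [1] extends to the peak cross-correlation on most pairs, provided the features may depend on the data and the comparison may be indefinite. When fewer than a quarter of the pairs may fail, the extension holds exactly for errors above $1/\sqrt{27}$.

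The constants in our upper bounds are large and grow quickly near the threshold, so we make no practical claim for Algorithm 1. The exponents in Theorem 4 remain open, as does a bound $L^{1-b}$ on $M$ throughout that range. We also do not know whether polynomial length suffices in Theorem 6.

## 5. APPENDIX

*Proof of Theorem 1.*
Consider the correlation obtained by composing the best alignments along the path $\mathbf f,\mathbf u,\mathbf v,\mathbf g$:

$$\rho(\mathbf f,\mathbf u,\mathbf v,\mathbf g)=\big\langle\mathbf f,\,T^{\sigma(\mathbf f,\mathbf u)-\sigma(\mathbf v,\mathbf u)+\sigma(\mathbf v,\mathbf g)}\mathbf g\big\rangle\le P(\mathbf f,\mathbf g).$$

We claim that any signals $\mathbf v_1,\dots,\mathbf v_t,\mathbf u_1,\dots,\mathbf u_t$ satisfy

$$\frac1{t^4}\sum_{a,b,k,l}\big[P(\mathbf v_a,\mathbf u_b)-\rho(\mathbf v_a,\mathbf u_k,\mathbf v_l,\mathbf u_b)\big]\le2\varepsilon_*. \tag{5}$$

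Let $A$ be the $t\times t$ block matrix with blocks $A_{ab}=t^{-1}T^{\sigma(\mathbf v_a,\mathbf u_b)}$. Each block has operator norm $1/t$, so $A$ has operator norm at most 1. Stack the signals into unit vectors $\mathbf v=t^{-1/2}(\mathbf v_a)_a$ and $\mathbf u=t^{-1/2}(\mathbf u_b)_b$. The left side of (5) equals $\langle\mathbf v,(A-AA^\top A)\mathbf u\rangle$. The singular values of $A-AA^\top A$ have the form $x-x^3$ with $x\in[0,1]$, which proves (5).

Now set $\mathbf v_0=\mathbf f$ and $\mathbf u_0=\mathbf g$. Call $(a,b)\in\{0,\dots,n\}^2$ *unserved* if the bracket in (5) exceeds $2\varepsilon_t$ for all $k,l\in\{0,\dots,n\}$ with $k\ne b$ and $l\ne a$. No $t\times t$ submatrix is entirely unserved. Otherwise, since all brackets are nonnegative, its average in (5) would exceed $2\varepsilon_t(1-1/t)^2=2\varepsilon_*$.

The Kővári–Sós–Turán theorem [16] says that an $m\times m$ binary matrix with no all-ones $t\times t$ submatrix has at most $(t-1)^{1/t}m^{2-1/t}+(t-1)m$ ones. Hence the unserved fraction is always at most $(t+1)n^{-1/t}$. The $2n+2$ signals are i.i.d., so this also bounds the probability that $(0,0)$ is unserved. Outside that event,

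$$P(\mathbf f,\mathbf g)-2\varepsilon_t\le\max_{1\le k,l\le n}\rho(\mathbf f,\mathbf u_k,\mathbf v_l,\mathbf g)\le P(\mathbf f,\mathbf g). \tag{6}$$

The strings $\alpha_k(\mathbf f)$ and $\beta_{kl}(\mathbf g)$ record the signs of Gaussian projections of the unit vectors $T^{-\sigma(\mathbf f,\mathbf u_k)}\mathbf f$ and $T^{\sigma(\mathbf v_l,\mathbf g)-\sigma(\mathbf v_l,\mathbf u_k)}\mathbf g$. Their inner product is $\rho=\rho(\mathbf f,\mathbf u_k,\mathbf v_l,\mathbf g)$. Given the signals, the $p$ pairs of signs differ independently, each with probability $\arccos(\rho)/\pi$. By Hoeffding's inequality,

$$\mathbb P\big(|\cos(\pi H_{kl})-\rho|>\xi\big)\le2e^{-2p\xi^2/\pi^2}\le n^{-3}.$$

A union bound over $k,l$, together with (6), completes the proof. □

The next lemma turns cosets of a binary code into signals. Call $\varphi:\mathbb F_2^m\to[0,\infty)$ *admissible* if $\varphi(0)=1$ and $\hat\varphi(y)=\sum_x\varphi(x)(-1)^{x\cdot y}\ge0$ for all $y$. We write $|s|$ for Hamming weight.

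**Lemma 1.** Let $\varphi$ be admissible, let $G:\mathbb F_2^r\to\mathbb F_2^m$ be linear, and let $x_1,\dots,x_L\in\mathbb F_2^m$. For integers $R,K\ge2$, put

$$Q_{ij}=\max_{s\in\{0,1\}^r}(1-1/R)^{|s|}\,\varphi(x_i+x_j+Gs).$$

For every $N\ge4(2^mK)^3(2R)^r$ there are signals of length $N$ with $Q_{ij}\le P_{ij}\le\max(Q_{ij},1/K)$ for all $i,j$.

*Proof.* Define a real function $h$ by $\hat h=\sqrt{\hat\varphi}$. Then $\sum_yh(y)h(y+x)=\varphi(x)$, and in particular $|h|\le1$.

Put $\nu=2^mK$ and $\mathcal A=\{k+2\nu k^2:0\le k<\nu\}\subset[0,2\nu^3)$. A sum of two elements determines $k+k'$ and $k^2+k'^2$, and hence $\{k,k'\}$. So every nonzero integer is a difference of elements of $\mathcal A$ in at most one way. Choose a map $y:\mathcal A\to\mathbb F_2^m$ that takes each value $K$ times.

Define arrays on $\mathbb Z^r\times\mathbb Z$ by

$$F_i(z,a)=(KR^r)^{-1/2}\,h\big(y(a)+x_i+Gz\big)$$

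for $z\in\{0,\dots,R-1\}^r$ and $a\in\mathcal A$, and by zero elsewhere. Here $G$ acts on $z$ modulo 2. At lag $(s,0)$,

$$\sum_{z,a}F_i(z,a)F_j(z+s,a)=\varphi(x_i+x_j+Gs)\prod_{l=1}^r\big(1-|s_l|/R\big)_+ .$$

Thus each array has unit energy. Reducing $s$ modulo 2 cannot decrease this expression, so its maximum is $Q_{ij}$.

At a lag $(s,b)$ with $b\ne0$, at most one $a$ contributes. Every slice $F_i(\cdot,a)$ has energy at most $1/K$, so by Cauchy–Schwarz the correlation is at most $1/K$.

Finally, place $F_i(z,a)$ at time $\sum_lz_l(2R)^{l-1}+a(2R)^r$. This map is additive, and it is injective on lags with all $|s_l|<R$. The occupied times lie in $[0,N/2)$, so no two such lags coincide modulo $N$. The circular cross-correlation therefore takes the values above, and is zero at all other shifts. □

*Proof of Theorem 2.*
Assume $L\ge2$. Identify $\mathbb F_2^m$, where $m=\binom L2$, with edge sets of the complete graph. Call the edges at vertex 1 *star edges*. Let $x_1=\emptyset$, and let $x_i$ consist of the edge $\{1,i\}$ for $i>1$. Give $G$ one column for each non-star edge $\{k,l\}$, namely the triangle on $1,k,l$.

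Choose $R$ so large that all the weights

$$c_{kl}=\begin{cases}e^{-d(k,l)}&\text{on star edges},\\ e^{-d(k,l)}/(1-1/R)&\text{on other edges}\end{cases}$$

are below 1. The function $\varphi_0(J)=\prod_{\{k,l\}\in J}c_{kl}$ has Fourier coefficients $\prod(1\pm c_{kl})\ge\omega$, where $\omega=\prod(1-c_{kl})\in(0,1)$. Hence

$$\varphi=\kappa\varphi_0-(\kappa-1)\mathbf 1_{\{J=\emptyset\}}$$

is admissible for $1\le\kappa\le\kappa_0:=1/(1-\omega)$.

Let $i\ne j$ and $J=x_i+x_j+Gs$. The vertices of odd degree in $J$ are exactly $i$ and $j$, and $J$ has exactly $|s|$ non-star edges. Therefore

$$(1-1/R)^{|s|}\varphi(J)=\kappa\exp\Big(-\sum_{\{k,l\}\in J}d(k,l)\Big).$$

The set $J$ contains a path from $i$ to $j$, so the sum is at least $d(i,j)$. Equality holds when $J$ is the single edge $\{i,j\}$. This occurs at $s=0$ if that edge is a star edge, and at the corresponding basis vector otherwise. Thus $Q_{ij}=\kappa e^{-d(i,j)}$. Apply Lemma 1 with $1/K\le\min_{i,j}e^{-d(i,j)}$. □

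**Lemma 2.** Let $E$ be a graph on $\{1,\dots,L\}$, let $\theta\in\mathbb R$, and let $\beta>0$. Suppose that for each $S\subseteq E$ there is a matrix $Z$ such that

$$Z_{ij}>\theta\iff\{i,j\}\in S$$

holds for at least a fraction $1/2+\beta$ of the $2|E|$ ordered edges. If all these matrices have rank at most $M$, then $|E|\le C_\beta LM$. If they all come from $B$-bit labels and one decoder, then $|E|\le C_\beta LB$. Here $M,B\ge1$, and $C_\beta$ depends only on $\beta$.

*Proof.* After transposing $Z$ if necessary, the pattern $(\mathbf 1[Z_{ij}>\theta])$ on edges with $i<j$ agrees with $S$ on at least a fraction $1/2+\beta$ of $E$. By Hoeffding's inequality, one pattern does this for at most a fraction $e^{-2\beta^2|E|}$ of the sets $S$. So at least $e^{2\beta^2|E|}$ patterns occur. Labels produce at most $2^{LB+1}$ patterns, which proves the second claim.

For rank, raise $\theta$ slightly so that these finitely many patterns are unchanged and no entry equals $\theta$. They become strict sign patterns of $|E|$ quadratic polynomials in $2LM$ variables. Warren's theorem [17] says that $u$ polynomials of degree at most 2 in $v\le u$ variables have at most $(8eu/v)^v$ strict sign patterns. With $x=|E|/(LM)$, either $x<2$ or $\beta^2x\le\ln(4ex)$. In both cases $x\le C_\beta$. □

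*Proof of Theorem 3.*
Always $M\le L$. Also $B=O(L)$, since a label can store its index and its rounded row of $P$.

Let $\varepsilon\le\varepsilon_*$ and $0\le\eta<1/4$, and use the dense family. By (4), an accurate matrix misclassifies at most a fraction $\eta L^2/(2\lfloor L^2/4\rfloor)$ of the ordered edges. This tends to $2\eta<1/2$, so Lemma 2 gives $M,B=\Omega(L)$.

Let $\varepsilon>\varepsilon_*$ and $\eta>0$. Choose $t,\xi$ with $\varepsilon_t+\xi\le\varepsilon$, and take $n=\lceil((t+2)/\eta)^t\rceil$. Apply Theorem 1 to the empirical distribution of the data set. By averaging, some choice of landmarks and filters makes $\widehat P$ an $(\varepsilon,\eta)$-accurate matrix. The decoder (3) uses only the feature bits, so $B\le(n+n^2)p$. The matrix has at most $2^{np}$ distinct rows, so $M\le2^{np}$. □

*Proof of Theorem 4.*
The sparse family and Lemma 2 give $M,B=\Omega(L^{1/k})$. This holds for every $\varepsilon<1/2$.

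For the upper bounds, fix $t,\xi$ with $\varepsilon'=\varepsilon_t+\xi<\varepsilon$, and put $\tau=(t+2)n^{-1/t}$. As above, choose $\widehat P$ to be $(\varepsilon',\tau)$-accurate, with $p=O(\log n)$. Call a pair *bad* if its error exceeds $\varepsilon'$. Call a row *heavy* if it has more than $\sqrt\tau L$ bad pairs, and *light* otherwise. At most $\sqrt\tau L$ rows are heavy.

For labels, store the index and the features. Store each bad pair $(i,j)$, with its rounded value, in label $i$ if row $i$ is light and in label $j$ otherwise. The decoder uses a stored value when there is one, and (3) otherwise. Each label has $O(n^2\log n+(1+\sqrt\tau L)\log L)$ bits. Taking $n=\lceil L^{1/3}\rceil$ gives $B=O(L^{1-1/(6t)}\log L)$.

For rank, take $n=\lceil(\log L)^{1/3}\rceil$, so that $\widehat P$ has rank at most $2^{np}=L^{o(1)}$. Let $\Delta$ equal $P-\widehat P$ on bad pairs and zero elsewhere. Its entries are at most 3 in absolute value, so its light rows have norm at most $3\tau^{1/4}\sqrt L$.

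We use the Garnaev–Gluskin theorem [18]: for $1\le m\le L$, some $m$-dimensional subspace of $\mathbb R^L$ approximates every Euclidean unit vector within $C\sqrt{\ln(eL/m)/m}$ in the maximum norm, where $C$ is absolute. Take $m=\lceil\tau^{1/4}L\rceil$, and replace each light row of $\Delta$ by its approximation in this subspace. The entries change by $O(\tau^{1/8}\sqrt{\ln(1/\tau)})$, which is below $\varepsilon-\varepsilon'$ for large $L$. Adding the modified $\Delta$ to $\widehat P$ gives an $(\varepsilon,0)$-accurate matrix of rank at most

$$L^{o(1)}+m+\sqrt\tau L=O\big(L(\log L)^{-1/(12t)}\big).\qquad\square$$

*Proof of Theorem 5.*
(i) An accurate positive semidefinite matrix is the Gram matrix of vectors of squared norm at most $3/2$. The Johnson–Lindenstrauss lemma [19] preserves their inner products within any fixed positive error in dimension $O(\log L)$. If such a matrix always existed, we would have $M(L,\varepsilon',0)=O(\log L)$ for some $\varepsilon'<1/2$. This contradicts the lower bound just proved.

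(ii) Use the sparse family with its common length $N$. By averaging, for each $S$ some realization of $(\psi,\psi')$ has error at most $\varepsilon$ on at least a fraction $1/2+\beta$ of the ordered edges. Lemma 2 gives $|E|\le C_\beta LM$, which fails for large $L$.

For the last claim, write $\mathbf f=\mu_{\mathbf f}\mathbf 1/\sqrt N+\mathbf f_0$, where $\mathbf f_0$ has zero mean. Then $P(\mathbf f,\mathbf g)=\mu_{\mathbf f}\mu_{\mathbf g}+P(\mathbf f_0,\mathbf g_0)$. The last term lies in $[0,1]$, because the entries of $\mathbf f_0\star\mathbf g_0$ sum to zero. So $\psi(\mathbf f)=(\mu_{\mathbf f},1/\sqrt2)$ has error at most $1/2$. Rounding $\mu_{\mathbf f}$ gives the bit bound in the last row of Table 1. □

*Proof of Theorem 6.*
We realize a Hadamard pattern using Lemma 1 with $m=O(k)$. Put $c=1/\sqrt3$ and $\delta=(\varepsilon_*-\varepsilon)/2$. Fix a power of two $\ell\ge3+6/\delta$, and let $q=\ell^2$.

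For every $j\ge1$ there is a function field over $\mathbb F_q$ with genus $g\le\ell^j$ and at least $(\ell-1)\ell^j$ rational places [20]. Take the least $j$ with $\ell^j\ge k$. Choose distinct rational places $O,A_1,\dots,A_k,X_1,\dots,X_\nu$, where $\nu=(\ell-3)\ell^j=O(k)$.

Let $V_D$ be the space of functions with no pole outside $O$ and pole order at most $D$ at $O$. Take $D=3\ell^j$. Since $D-k\ge2g-1$, the Riemann–Roch theorem gives, for each $a\in\mathbb F_2^k$, a function $\lambda_a\in V_D$ with $\lambda_a(A_l)=a_l$ for all $l$. Define the linear code

$$\mathcal C_0=\Big\{(\lambda(X_i))_{i\le\nu}:\ \lambda\in V_{2D},\ \textstyle\sum_l\lambda(A_l)=0\Big\}.$$

If $a\cdot b=0$, the word $(\lambda_a(X_i)\lambda_b(X_i))_i$ lies in $\mathcal C_0$. If $a\cdot b=1$, it agrees with each codeword in at most $\delta\nu$ positions, because a nonzero element of $V_{2D}$ has at most $2D\le\delta\nu$ zeros.

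Identify $\mathbb F_2^m$, where $m=\nu q^2$, with tuples $J=(J_1,\dots,J_\nu)$ of edge sets $J_i\subseteq\mathbb F_q\times\mathbb F_q$ in a complete bipartite graph. Put

$$\varphi(J)=\frac1\nu\sum_ic^{|J_i|},\qquad \operatorname{val}(J)=\Big(\sum_{(u,v)\in J_i}uv\Big)_{i\le\nu}.$$

The function $\varphi$ is an average of admissible product functions, so it is admissible. The map $\operatorname{val}$ is $\mathbb F_2$-linear. Let the columns of $G$ be a basis of the space of tuples with all degrees even and $\operatorname{val}(J)\in\mathcal C_0$.

Define $L$ points $x_a,y_b$, for $a,b\in\mathbb F_2^k$, by

$$(x_a)_i=\{(\lambda_a(X_i),0)\},\qquad (y_b)_i=\{(0,0)\}+\{(0,\lambda_b(X_i))\}.$$

Both have $\operatorname{val}=0$. So $x_a+y_b+\operatorname{im}G$ consists exactly of the tuples satisfying two conditions:

- $\operatorname{val}(J)\in\mathcal C_0$;
- the odd-degree vertices of each $J_i$ are $\lambda_a(X_i)$ on the left and $\lambda_b(X_i)$ on the right.

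In such a tuple every $|J_i|$ is odd, and $|J_i|=1$ forces $\operatorname{val}(J)_i=\lambda_a(X_i)\lambda_b(X_i)$. If $a\cdot b=0$, the tuple of single edges lies in the coset and has $\varphi=c$. If $a\cdot b=1$, at most $\delta\nu$ components are single edges, so $\varphi\le c^3+\delta$ throughout the coset.

Apply Lemma 1 with $R=\lceil m/\delta\rceil$ and $K=6$. Then $(1-1/R)^{|s|}\ge1-\delta$ and $1/K<c^3$. The length is $2^{O(k\log k)}=L^{O(\log\log L)}$. The peak between the signals of $x_a$ and $y_b$ is at least $c-\delta$ if $a\cdot b=0$, and lies in $[0,c^3+\delta]$ otherwise.

Let $Z$ be $(\varepsilon,0)$-accurate. On the block of these pairs, set $Y_{ab}=Z_{ab}-(c+c^3)/2$ and $H_{ab}=(-1)^{a\cdot b}$. Then $H_{ab}Y_{ab}\ge\varepsilon_*-\delta-\varepsilon=\delta$ and $|Y_{ab}|\le1$. Since $H$ has operator norm $2^{k/2}$,

$$\delta\,4^k\le\langle H,Y\rangle\le2^{k/2}\sqrt{\operatorname{rank}Y}\,\|Y\|_F\le2^{3k/2}\sqrt{\operatorname{rank}Y}.$$

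Hence $\operatorname{rank}Z\ge\delta^22^k-1=(\varepsilon_*-\varepsilon)^2L/8-1$. □
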